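\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Random Subset Sum via the Average Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Random Subset Sum Problem}, a target $z$ is to be approximated by adding up some of the random variables $X_1,\dots,X_n$.
A theorem of Lueker states that, if the variables are independent and uniform over $[-1,1]$, then $\mathcal{O}(\log(1/\varepsilon))$ of them are enough to approximate every $z\in[-1,1]$ within $\varepsilon$, with probability at least $1-\varepsilon$.
We give a short proof of this theorem, based on a single estimate: each new variable removes, in expectation, at least one eighth of the average error made in approximating the targets in $[0,1]$ from below.
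Markov's inequality then gives the result.
\end{abstract}

\section{Introduction}

The \emph{Subset Sum Problem} asks whether a target $z$ can be obtained by adding up some of the integers $x_1,\dots,x_n$.
It is NP-complete \cite{GJ79}, but dynamic programming solves it in pseudo-polynomial time: the sums available from the first $t+1$ numbers are those available from the first $t$, together with their translates by $x_{t+1}$.

In the \emph{Random Subset Sum Problem} considered here, the inputs are random real numbers and a small error is allowed.
Lueker \cite{Lue98} showed that this error can be made exponentially small in $n$.
We state the result in the form given by Da Cunha, d'Amore, Giroire, Lesfari, Natale, and Viennot \cite{DDG23}.

\begin{theorem}[Lueker, 1998]\label{thm:main}
There is a universal constant $C>0$ with the following property.
Let $\varepsilon\in(0,1/3)$, let $n\ge C\log(1/\varepsilon)$, and let $X_1,\dots,X_n$ be independent and uniform over $[-1,1]$.
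Then, with probability at least $1-\varepsilon$, every $z\in[-1,1]$ admits a set $S_z\subseteq[n]$ such that
\[
    \Bigl\lvert z-\sum_{i\in S_z}X_i\Bigr\rvert\le\varepsilon .
\]
\end{theorem}

The theorem is a counterpart on the real line of a result of Erd\H{o}s and R\'enyi \cite{ER65} on covering a finite abelian group by random subset sums.
Much of the recent interest in it comes from its use in pruning random neural networks \cite{PRN20}.

The proofs in \cite{Lue98} and \cite{DDG23} both fix $\varepsilon$ and follow the proportion $v_t$ of targets that can be approximated within $\varepsilon$ using $X_1,\dots,X_t$.
They bound the expected increase of $v_t$ from below by a multiple of $v_t(1-v_t)$.
Since this expression is concave, the bound cannot be iterated simply by taking expectations, and most of the work goes into overcoming that obstacle.
Lueker restricts the admissible subsets, transforms $v_t$ non-linearly, and applies the Azuma--Hoeffding inequality.
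Da Cunha et al., whose proof is the simplest earlier one we know of, split the process at the time when $v_t$ passes $1/2$.
They treat the first phase with a reverse Markov inequality, domination by geometric variables, and Hoeffding's bound, and the second with Markov's inequality.
The two phases remain in the recent discrete version of Kumar and Natale \cite{KN26} and in the algorithmic version of Chen and Teuscher \cite{CT26}.

We avoid the obstacle by following a different quantity: the error itself, measured from below and averaged over the targets in $[0,1]$.
As a function of the target, this error is a sawtooth, with one tooth for each gap between consecutive subset sums.
A new variable lets each target choose between the sawtooth and a randomly shifted copy of it.
The expected gain is governed by how much the errors at two random targets differ.
This difference is, on average, at least half of the average error, because every tooth climbs from zero to its full height at constant speed.
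We thus obtain a \emph{linear} estimate, which holds from the first step onwards and can be iterated directly.

From \cite{Lue98,DDG23} we keep the idea of revealing the variables one at a time and averaging the dynamic programming recurrence over the newest one.
The use of a window of length one, inside which every shift is equally likely, also comes from those works.
What we add is the choice of the average error and the observation that it contracts.
The resulting proof needs no phases, stopping times, or transformation of the process, and its only tools are the triangle inequality, an exchange of integrals, and Markov's inequality.
It gives Theorem~\ref{thm:main} with $C=32$, logarithms being natural.

\section{The argument}

We work with targets in $[0,1]$ and recover the negative ones by symmetry at the end.
We first describe the error for fixed values of the variables, then show that its average decays geometrically in expectation, and finally pass from the average target to the worst one.

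\subsection{Preliminaries}

Let $X_1,\dots,X_n$ be independent and uniform over $[-1,1]$.
For $0\le t\le n$, let $A_t=\{\sum_{i\in S}X_i : S\subseteq[t]\}$, a finite set that contains $0$.
Define the \emph{error} at a target $z\in[0,1]$ and the \emph{average error} by
\[
    d_t(z)=\min\{z-s : s\in A_t,\ s\le z\}
    \qquad\text{and}\qquad
    m_t=\int_0^1 d_t(z)\diff z .
\]
In particular, $d_0(z)=z$ and $m_0=1/2$.

Since $A_t\subseteq A_{t+1}$, we always have $d_{t+1}(z)\le d_t(z)$.
Moreover, if $s\in A_t$ approximates $z-X_{t+1}$ from below, then $s+X_{t+1}\in A_{t+1}$ approximates $z$ from below with the same error.
Hence,
\begin{equation}\label{eq:recurrence}
    d_{t+1}(z)\le\min\{d_t(z),\,d_t(z-X_{t+1})\}
    \qquad\text{whenever } z-X_{t+1}\in[0,1].
\end{equation}

The points of $A_t$ cut $[0,1]$ into intervals, which we call \emph{gaps}, of lengths $g_1,\dots,g_k$.
The left endpoint of every gap belongs to $A_t$, so along the $j$th gap $d_t$ rises with slope one from $0$ towards $g_j$.
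Adding up the areas of these triangles gives
\begin{equation}\label{eq:gaps}
    m_t=\frac12\sum_{j=1}^k g_j^2 .
\end{equation}
The first lemma, which holds for all values of the variables, says that a function of this shape is far from every constant.

\begin{lemma}\label{lem:sawtooth}
For all $0\le t\le n$ and $c\in\mathbb{R}$,
\[
    \int_0^1\lvert d_t(y)-c\rvert\diff y\ge\frac{m_t}{2}.
\]
\end{lemma}
\begin{proof}
Consider a gap of length $g$, and pair each point of its first half with the point $g/2$ further on.
By the triangle inequality, the gap contributes
\[
    \int_0^g\lvert r-c\rvert\diff r
    =\int_0^{g/2}\Bigl(\lvert r-c\rvert+\bigl\lvert r+\tfrac g2-c\bigr\rvert\Bigr)\diff r
    \ge\frac g2\cdot\frac g2
\]
to the integral.
Summing over the gaps and using \eqref{eq:gaps} proves the claim.
\end{proof}

\subsection{Expected decay of the error}

We can now estimate what one more variable gains.

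\begin{lemma}\label{lem:decay}
For all $0\le t<n$,
\[
    \E[m_{t+1}\mid X_1,\dots,X_t]\le\frac78\,m_t .
\]
\end{lemma}
\begin{proof}
Fix $X_1,\dots,X_t$, so that expectations are over $X_{t+1}$ alone, and write $x^+=\max\{x,0\}$.
For $z\in[0,1]$, the point $y=z-X_{t+1}$ has density $1/2$ on $[z-1,z+1]$, an interval that contains $[0,1]$.
The gain $d_t(z)-d_{t+1}(z)$ is never negative and, by \eqref{eq:recurrence}, it is at least $(d_t(z)-d_t(y))^+$ when $y\in[0,1]$.
Therefore,
\begin{align*}
    m_t-\E[m_{t+1}]
    &=\int_0^1\E\bigl[d_t(z)-d_{t+1}(z)\bigr]\diff z\\
    &\ge\frac12\int_0^1\!\int_0^1\bigl(d_t(z)-d_t(y)\bigr)^+\diff y\diff z\\
    &=\frac14\int_0^1\!\int_0^1\bigl\lvert d_t(z)-d_t(y)\bigr\rvert\diff y\diff z\\
    &\ge\frac{m_t}{8}.
\end{align*}
The third line uses the symmetry between $y$ and $z$, together with $x^++(-x)^+=\lvert x\rvert$.
The fourth applies Lemma~\ref{lem:sawtooth} to the inner integral, with $c=d_t(z)$.
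\end{proof}

\subsection{Putting the pieces together}

A single badly approximated target forces a long gap, and a long gap forces a large average error.
This gives a bound for every sample size, from which Theorem~\ref{thm:main} follows.

\begin{lemma}\label{lem:tail}
For all $n\ge0$ and $\varepsilon>0$, the probability that some $z\in[-1,1]$ is at distance more than $\varepsilon$ from $A_n$ is at most $2\varepsilon^{-2}(7/8)^n$.
\end{lemma}
\begin{proof}
Taking expectations in Lemma~\ref{lem:decay} and iterating, we get $\E[m_n]\le\frac12(7/8)^n$.
If some $z\in[0,1]$ is at distance more than $\varepsilon$ from $A_n$, then the gap containing $z$ is longer than $\varepsilon$, so $m_n>\varepsilon^2/2$ by \eqref{eq:gaps}.
By Markov's inequality, this has probability at most $\varepsilon^{-2}(7/8)^n$.
The same bound holds for the targets in $[-1,0]$, because $(-X_1,\dots,-X_n)$ has the same distribution as $(X_1,\dots,X_n)$.
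Adding the two bounds concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n\ge32\log(1/\varepsilon)$, then $(7/8)^n\le e^{-n/8}\le\varepsilon^4$.
By Lemma~\ref{lem:tail}, the probability of failure is at most $2\varepsilon^2<\varepsilon$.
\end{proof}

\begin{remark}
The argument also applies to independent variables, not necessarily identically distributed, each of which has density at least $b>0$ on a common interval $[-a,a]$, where $a>0$.
Define $d_t$ on $[0,a]$ and let $m_t=\int_0^a d_t(z)\diff z$, so that $m_0=a^2/2$.
Equation~\eqref{eq:gaps} and Lemma~\ref{lem:sawtooth} hold on $[0,a]$ with the same proofs.
In Lemma~\ref{lem:decay}, the density $1/2$ is replaced by the lower bound $b$ and the outer integral contributes a factor $a$, so the expected gain is at least $ab\,m_t/4$.
The variables $-X_i$ satisfy the same hypothesis.
Hence, with probability at least $1-2(a/\varepsilon)^2(1-ab/4)^n$, every $z\in[-a,a]$ is within $\varepsilon$ of a subset sum.
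\end{remark}

\begin{thebibliography}{DDG$^{+}$23}

\bibitem[CT26]{CT26}
Edwin Chen and Christof Teuscher.
\newblock Inverse quadratic decay in random subset sum.
\newblock arXiv:2605.04465, 2026.

\bibitem[DDG$^{+}$23]{DDG23}
Arthur C.~W. Da~Cunha, Francesco d'Amore, Fr\'ed\'eric Giroire, Hicham Lesfari, Emanuele Natale, and Laurent Viennot.
\newblock Revisiting the random subset sum problem.
\newblock In \emph{European Symposium on Algorithms (ESA 2023)}, LIPIcs, article 37, 2023.
\newblock arXiv:2204.13929.

\bibitem[ER65]{ER65}
Paul Erd\H{o}s and Alfr\'ed R\'enyi.
\newblock Probabilistic methods in group theory.
\newblock \emph{Journal d'Analyse Math\'ematique}, 14:127--138, 1965.

\bibitem[GJ79]{GJ79}
Michael~R. Garey and David~S. Johnson.
\newblock \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
\newblock W. H. Freeman, 1979.

\bibitem[KN26]{KN26}
Aakash Kumar and Emanuele Natale.
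\newblock A unified framework for quantized and continuous strong lottery tickets.
\newblock arXiv:2607.03860, 2026.

\bibitem[Lue98]{Lue98}
George~S. Lueker.
\newblock Exponentially small bounds on the expected optimum of the partition and subset sum problems.
\newblock \emph{Random Structures and Algorithms}, 12:51--62, 1998.

\bibitem[PRN$^{+}$20]{PRN20}
Ankit Pensia, Shashank Rajput, Alliot Nagle, Harit Vishwakarma, and Dimitris Papailiopoulos.
\newblock Optimal lottery tickets via subset sum: Logarithmic over-parameterization is sufficient.
\newblock In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\end{thebibliography}
\end{document}
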